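\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mass}{mass}
\newcommand{\srank}{\operatorname{rank}_{\pm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reach}{\rightsquigarrow}

\title{Sparse Hierarchies Beyond the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reachability embedding of a directed acyclic graph (DAG) gives each node a query vector and a document vector, so that a positive inner product means that the document is a descendant of the query. Gokhale et al.\ showed that a forest with $k$ additional cross-edges has such an embedding in dimension $k+3$. The best known lower bound, $\Omega(\sqrt{k})$, comes from a dense graph on $\sqrt k$ nodes. The two standard tools, counting sign patterns and Forster's spectral bound, both stop at about this value.

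We show that $\sqrt{k}$ is not the answer. There are DAGs with $n$ nodes, in-degree and out-degree at most two, and depth $O(\log n)$, all of whose reachability embeddings have dimension $\widetilde\Omega(n^{4/7})$. Hence $k$ cross-edges can force dimension $\widetilde\Omega(k^{4/7})$, whatever the margin or numerical precision. The proof introduces a new way to bound sign rank: we rescale the score matrix so that each of many blocks has a prescribed effective dimension, and then clip the spectrum of each block. This gives access to small scores that a global normalization does not see. We also improve the upper bound to $O(k\log\log k/\log k)$.
\end{abstract}

\section{Introduction}

Dense retrieval stores queries and documents as vectors and decides relevance by an inner product. The dimension of the vectors governs the cost of storing and searching them, so it is important to know which relevance relations fit into few dimensions. In \emph{hierarchical retrieval}, studied by \citet{you}, the relation is reachability in a DAG: a document is relevant to a query if it lies below the query in the hierarchy.

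\citet{gokhale} related the dimension to the structure of the DAG. They proved that three dimensions suffice for a rooted tree, while some $n$-node DAGs need $\Omega(n)$. These hard DAGs have $\Theta(n^2)$ edges. Taxonomies and ontologies are far sparser, and are better described as a spanning forest together with $k$ \emph{cross-edges}. For such graphs \citet{gokhale} spend one coordinate on each cross-edge and obtain dimension $k+3$. They prove lower bounds of $\Omega(k^{1/4})$ and $\Omega(k\log(n^2/k)/(n\log n))$, and their bound for general DAGs, applied to $\sqrt k$ nodes, gives $\Omega(\sqrt k)$.

This leaves a basic question. Is a small dense subgraph the worst thing that $k$ edges can build, or can long paths in a sparse hierarchy make it harder to embed? The two tools behind the known bounds cannot tell. The spectral bound of \citet{forster} never exceeds $\sqrt t$ for a $t\times t$ matrix, and $k$ edges touch at most $2k$ nodes. The counting method \citep{afr,amy} needs $2^{\Omega(dt)}$ different $t\times t$ matrices to rule out dimension $d$. DAGs with $k$ edges supply only $2^{O(k\log k)}$ submatrices, so this method gives at most $\min\{t,O(k\log k/t)\}=O(\sqrt{k\log k})$.

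\begin{table}[!h]
\centering
{\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
 & \textbf{Upper Bound} & \textbf{Lower Bound}\\ \hline
From \citet{gokhale} & $k+3$ & $\Omega(k^{1/2})$\\ \hline
This paper & $O(k\log\log k/\log k)$, Theorem~\ref{thm:upper} & $\widetilde\Omega(k^{4/7})$, Theorem~\ref{thm:main}
\end{tabular}}
\caption{Worst-case embedding dimension of a DAG with $k$ cross-edges. The tilde hides polylogarithmic factors.\label{tab}}
\end{table}

\paragraph{Our results} We show that sparse hierarchies can be polynomially harder than any dense graph with the same number of edges. Table~\ref{tab} compares the bounds.

\begin{theorem}\label{thm:main}
For every sufficiently large $n$ there is a DAG with $n$ nodes, in-degree and out-degree at most $2$, and depth $O(\log n)$, for which every reachability embedding has dimension $\Omega(n^{4/7}/\log^{49}n)$. In particular, for every sufficiently large $k$, some DAG has at most $k$ cross-edges with respect to every spanning forest and requires dimension $\Omega(k^{4/7}/\log^{49}k)$.
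\end{theorem}

The embedding may use arbitrary real numbers. The bound also holds if each query is only required to rank its descendants above all other nodes, because a query-dependent threshold costs one coordinate. In the other direction, Theorem~\ref{thm:upper} shows that $o(k)$ dimensions always suffice.

Our analysis determines the sign rank of the hard matrix up to logarithmic factors (Theorem~\ref{thm:matrix}). It does not determine the worst-case exponent of $k$, which lies between $4/7$ and $1$. The hard DAG is random, and we have not optimized the logarithms.

\paragraph{Our techniques} Every node of a DAG yields a monochromatic rectangle in the reachability matrix, formed by its ancestors and its descendants. In the graphs that we consider, a low-rank score matrix can put almost all of its Frobenius norm on about $\sqrt k$ such rectangles and have the correct sign there. The obstruction to low rank must therefore come from the other scores, which may be arbitrarily small.

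To reach them, we divide the columns into panels and rescale the matrix so that each panel has a prescribed, fairly large, effective dimension. We then cap the singular values of each panel at $1$. This does not increase the rank, and it prevents a few rectangles from dominating. It does change the signs, but we show that the clipped matrix remains correlated with a correctly signed matrix of comparable norm. Finally, we split this correlation into three parts and show that each is negligible, using a spectral estimate, a second-moment estimate and a counting estimate respectively.

The scaling is a regularized, blockwise relative of the isotropic position of \citet{barthe} and \citet{forster}. Scaling followed by a second-moment bound is the method of \citet{bdwy} for design matrices. Random projection followed by counting goes back to \citet{bes}. Appendix~\ref{app} discusses further related work.

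\section{Preliminaries}\label{sec:prelims}

We write $u\reach_G v$ if $G$ has a directed path from $u$ to $v$, possibly of length zero. Our lower bound uses only pairs of distinct nodes. A spanning forest is a spanning subgraph made of rooted trees directed away from their roots.

\begin{definition}[Reachability embedding, cross-edge]
A reachability embedding of $G=(V,E)$ in dimension $d$ consists of vectors $a_v,b_v\in\R^d$, for $v\in V$, such that $\langle a_u,b_v\rangle>0$ exactly when $u\reach_G v$. Given a spanning forest $\mathcal F$, an edge $(u,v)\in E$ is a cross-edge if $u\not\reach_{\mathcal F}v$.
\end{definition}

\begin{definition}[Sign rank]
The sign rank $\srank(M)$ of a $\pm1$ matrix $M$ is the least rank of a real matrix $R$ with $M(u,v)R(u,v)>0$ for all $u,v$.
\end{definition}

Subtracting a small constant from all scores makes them nonzero. So if $G$ has an embedding in dimension $d$, every submatrix of its $\pm1$ reachability matrix has sign rank at most $d+1$.

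We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\rm tr}$ for the operator, Frobenius and trace norms, $\|A\|_1$ for the sum of the absolute values of the entries, and $\langle A,B\rangle=\tr(A^\top B)$. Recall that $\langle A,B\rangle\le\|A\|\,\|B\|_{\rm tr}$ and $\|A\|_{\rm tr}\le\sqrt{\rank A}\,\|A\|_F$. The \emph{mass} of a set $\Omega$ of entries of $A$, written $\mass_A(\Omega)$, is the sum of their squares. We use two standard results.

\begin{lemma}[\citet{jl}]\label{lem:jl}
Let $0<\varepsilon<1$. Any $m\ge2$ vectors of norm at most $1$ can be mapped into dimension $O(\varepsilon^{-2}\log m)$ so that all inner products, including squared norms, change by at most $\varepsilon$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound, \citet{tropp}]\label{lem:chernoff}
Let $X_1,\dots,X_s$ be independent random positive semidefinite $m\times m$ matrices with $\|X_i\|\le\alpha$ and $\|\sum_i\E X_i\|\le\nu$. Then $\Pr[\|\sum_iX_i\|>2\nu]\le m\exp(-\nu/(3\alpha))$.
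\end{lemma}

\section{Reachability Embeddings Sublinear in the Number of Cross-Edges}\label{sec:upper}

We begin with the upper bound, which is independent of the later sections.

\begin{theorem}\label{thm:upper}
A DAG $G$ that has $k\ge4$ cross-edges with respect to a spanning forest $\mathcal F$ has a reachability embedding of dimension $O(k\log\log k/\log k)$.
\end{theorem}

As in distance labeling for sparse graphs \citep{adkp,gku}, a small random set of nodes meets most long paths. The pairs that it misses form a sparse matrix, which we represent by polynomials as in \citet{afr}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Close the set of endpoints of cross-edges under lowest common ancestors in $\mathcal F$, and call the resulting $O(k)$ nodes terminals. Let $G'$ be the graph on the terminals that contains the cross-edges and an edge into each terminal from its nearest proper terminal ancestor in $\mathcal F$, if it has one. Let $u^{\downarrow}$ be the highest terminal in the subtree of $u$, and let $v^{\uparrow}$ be the lowest terminal on the root path of $v$. Add two isolated nodes to $G'$, which serve as $u^\downarrow$ and $v^\uparrow$ respectively when these are undefined. Then
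\[
u\reach_G v\iff u\reach_{\mathcal F}v\ \text{ or }\ u^\downarrow\reach_{G'}v^\uparrow .
\]
After inserting binary trees, $G'$ has out-degree at most $2$ and node set $[m]$ with $m=O(k)$. We may assume that $m$ is large.

Let $\ell=\lfloor\frac12\log_2m\rfloor$, and put each node into a set $S$ independently with probability $2\ln\ln m/\ell$. A pair $x\reach_{G'}y$ is \emph{missed} if no path from $x$ to $y$ meets $S$. There are $O(m^{3/2})$ pairs at distance at most $\ell$, and any other pair is missed with probability at most $1/\ln^2m$. So some $S$ of size $O(m\log\log m/\log m)$ misses $O(m^2/\log^2m)$ pairs. Add to $S$ the $O(m/\log m)$ nodes $x$ that begin more than $m/\log m$ missed pairs. Now each set $U_x=\{y:(x,y)\text{ is missed}\}$ has size at most $m/\log m$. For large $K$, the matrix
\[
A(x,y)=\frac12-\prod_{z\in U_x}(y-z)^2+K\sum_{s\in S}\mathbf 1[x\reach_{G'}s]\,\mathbf 1[s\reach_{G'}y]
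\]
is positive if $x\reach_{G'}y$ and negative otherwise. Its rank is at most $2m/\log m+1+|S|$.

Let $d_u,f_u$ be the discovery and finishing times of a depth-first search of $\mathcal F$ from its roots, so that $u\reach_{\mathcal F}v$ exactly when $d_u\le d_v\le f_u$. For large $\lambda$, use the score
\[
1+\bigl(\lambda^{2(d_u-d_v)-1}+\lambda^{2(d_v-f_u)-1}\bigr)A(u^\downarrow,v^\uparrow).
\]
If $u\reach_{\mathcal F}v$, both exponents are negative and the score is positive. Otherwise one exponent is positive and the score has the sign of $A(u^\downarrow,v^\uparrow)$. The score matrix has rank at most $2\rank A+1$.
\end{proof}

\section{A Hard Family of Sparse DAGs}\label{sec:family}

In this section we define the hard instance and establish the properties that it has because it is random. Let $g$ be a sufficiently large power of two, and set
\[
h=g^3,\qquad D=gh=g^4,\qquad N=Dh=g^7,\qquad L=\log_2N .
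\]
All implied constants are absolute, and $o(\cdot)$ refers to $g\to\infty$.

\subsection{Construction}

We define an $N\times N$ sign matrix $M$. Its rows are the pairs $u=(i,x)\in[D]\times[h]$, and its columns are the triples $v=(p,j,y)\in[h]\times[g]\times[h]$. The $h$ rows with a given $i$ form a \emph{bundle}. The $D$ columns with a given $p$ form a \emph{panel}, and $A_p$ denotes the restriction of a matrix $A$ to panel $p$. The entries in bundle $i$ and panel $p$ form the \emph{cell} $(i,p)$.

Give each cell a uniformly random color $c(i,p)\in[h]$. For each $(p,j,c)\in[h]\times[g]\times[h]$ choose a uniformly random sign $\beta(p,j,c)$. All these choices are independent. The cells of color $c$ in panel $p$ form the \emph{hub} $(p,c)$. Number the cells of each hub cyclically by $1,\dots,g,1,\dots$ in increasing order of $i$, and let $\rho(i,p)\in[g]$ be the number of the cell $(i,p)$. With $H_t$ the Sylvester--Hadamard matrix of order $t$, define
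\begin{equation}\label{eq:M}
M\bigl((i,x),(p,j,y)\bigr)=H_h(x,p)\;H_g\bigl(\rho(i,p),j\bigr)\;\beta\bigl(p,j,c(i,p)\bigr)\;H_h\bigl(c(i,p),y\bigr).
\end{equation}
We call $(p,j,c(i,p))$ the \emph{label} of this entry.

\begin{lemma}\label{lem:dag}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item Every hub has at most $2g$ cells.
\item Any matrix obtained from $M$ by setting some hubs to zero has operator norm at most $\sqrt{2N}$.
\item $M$ is a submatrix of the reachability matrix of a DAG with $2N(L+2)$ nodes, depth $L+1$, and in-degree and out-degree at most $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The size of a hub is binomial with mean $g$, so (1) fails with probability at most $h^2e^{-g/3}$. Assume that it holds. We have $M=A_1A_2A_3A_4$, where the factors are $N\times N$ and have the nonzero entries
\begin{align*}
A_1((i,x),(i,p))&=H_h(x,p), & A_2\bigl((i,p),(p,c(i,p),\rho(i,p))\bigr)&=1,\\
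A_3((p,c,\rho),(p,c,j))&=H_g(\rho,j)\beta(p,j,c), & A_4((p,c,j),(p,j,y))&=H_h(c,y).
\end{align*}
The matrices $A_1,A_3,A_4$ are direct sums of Hadamard matrices, with norms $\sqrt h,\sqrt g,\sqrt h$. The matrix $A_2$ has one $1$ in each row and at most two in each column, so $\|A_2\|\le\sqrt2$. Setting hubs to zero amounts to setting rows of $A_2$ to zero. This proves (2).

The fast Walsh--Hadamard transform realizes $H_t$ by a butterfly network of depth $\log_2t$ with signed edges. It has exactly one path from each input to each output, and the product of the signs on this path is the corresponding entry. Realize $A_1,A_3,A_4$ in this way, absorbing $\beta$ into the last edges for $A_3$, and realize $A_2$ by one layer of positive edges. The concatenation has depth $2\log_2h+\log_2g+1=L+1$, with $N$ nodes per layer and in-degree and out-degree at most $2$. It has exactly one path from $u$ to $v$, whose sign is $M(u,v)$.

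Replace each node $z$ by two nodes $(z,\pm1)$, and each edge $z\to z'$ of sign $s$ by the two edges $(z,\epsilon)\to(z',s\epsilon)$. Then $(u,1)\reach(v,1)$ exactly when $M(u,v)=1$.
\end{proof}

\subsection{A Property of the Random Signs}

If a matrix factors through short vectors, its large entries have a short description. They therefore cannot agree with many of the independent signs $\beta$. For a matrix $Y$ indexed by some of the rows and columns of $M$, let $Y^-$ keep the entries with $M(u,v)Y(u,v)<0$ and be zero elsewhere. Let
\[
\Psi(Y)=\sum_{\lambda}\ \max\{Y(u,v)^2:(u,v)\text{ has label }\lambda\},
\]
where $\lambda$ ranges over the labels that occur in $Y$.

\begin{lemma}\label{lem:signs}
There is a constant $C_0\ge4$ such that the following holds with probability $1-o(1)$. Let $U$ be any set of rows and $V$ any set of columns. If $Y(u,v)=\langle\phi_u,\psi_v\rangle$ and $\|\phi_u\|\,\|\psi_v\|\le\gamma$ for all $(u,v)\in U\times V$, then
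\[
\Psi(Y)\le C_0\bigl(\|Y^-\|_F^2+(|U|+|V|)\gamma^2L^3\bigr).
\]
\end{lemma}

\begin{proof}
Fix the colors. By scaling, assume that $\gamma=1$ and all vectors have norm at most $1$. Let $\ell=|U|+|V|$ and $t\in\{1,\frac12,\frac14,\dots,\frac1N\}$. Apply Lemma~\ref{lem:jl} with $\varepsilon=t/8$, and round all coordinates to multiples of $N^{-3}$. The resulting inner products form a matrix $\widetilde Y$ within $t/4$ of $Y$ in every entry. The triple $(U,V,\widetilde Y)$ belongs to a family of at most $2^{C_1\ell L^2/t^2}$ triples that depends only on $g,\ell,t$, where $C_1\ge1$ is a constant.

For each triple in this family, let $\Lambda$ be the set of labels that occur on an entry with $|\widetilde Y|\ge3t/4$, and fix one such entry for each label. The values of $M$ at these entries are independent uniform signs. By Hoeffding's inequality, at least $|\Lambda|/4$ of them differ in sign from $\widetilde Y$, except with probability $e^{-|\Lambda|/8}$. By a union bound, with probability $1-o(1)$ this happens for all $\ell$, all $t$, and all triples with $|\Lambda|\ge16C_1\ell L^2/t^2$.

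At a chosen entry, $Y$ has the sign of $\widetilde Y$ and absolute value at least $t/2$. Let $n_t$ count the labels that occur on an entry with $|Y|\ge t$, and let $w_t$ count the entries with $|Y^-|\ge t/2$. Then
\[
n_t\le|\Lambda|\le4w_t+16C_1\ell L^2/t^2 .
\]
There are $N$ labels, so those whose entries are all smaller than $1/N$ in absolute value contribute at most $1$ to $\Psi(Y)$. Hence $\Psi(Y)\le1+4\sum_tt^2n_t$. The lemma follows because $\sum_tt^2w_t\le6\|Y^-\|_F^2$ and $t$ takes $L+1$ values.
\end{proof}

\subsection{A Property of the Random Colors}

Next we show that a small set of hubs cannot create many overlaps between bundles, even if it is chosen after the colors are known.

\begin{lemma}\label{lem:colors}
The following holds with probability $1-o(1)$. For every set $W$ of hubs with at most $4g^2$ hubs in each panel, there is a set $X$ of at most $2L|W|$ cells such that every set $S$ of at most $4g$ panels satisfies
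\[
\sum_{i:\ \deg_S(i)\ge L}\deg_S(i)\le L|S| .
\]
Here $\deg_S(i)$ counts the cells $(i,p)$ with $p\in S$ that lie in a hub of $W$ and not in $X$.
\end{lemma}

\begin{proof}
Call a nonempty set $C$ of cells a \emph{cluster} if it meets $s\le4g$ panels, has size at least $Ls$, and has at least $L$ cells in every bundle that it meets. Put $\sigma=4g^2/h=4/g$. For large $g$,
\[
\sum_{t\ge L}\binom{4g}{t}(4\sigma)^t\le\sum_{t\ge L}\frac{64^t}{t!}\le\frac1N .
\]
A cluster that meets $s$ panels has $2^{-|C|}\le N^{-s}$. Choosing first the panels and then the cells in each bundle, we get
\[
\sum_{C}(2\sigma)^{|C|}=\sum_C2^{-|C|}(4\sigma)^{|C|}\le\sum_{s\ge1}h^sN^{-s}\Bigl(1+\frac1N\Bigr)^{D}\le1 .
\]

Fix $W\subseteq[h]\times[h]$ as in the statement, with $|W|=w\ge1$. Each cell lies in a hub of $W$ independently, with probability at most $\sigma$. So the probability that the hubs of $W$ contain pairwise disjoint clusters of total size at least $2Lw$ is at most
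\[
2^{-2Lw}\prod_C\bigl(1+(2\sigma)^{|C|}\bigr)\le eN^{-2w}.
\]
There are at most $N^w$ choices of $W$. Hence with probability $1-o(1)$ this happens for no $W$.

Let $X$ be the union of a maximal family of disjoint clusters inside the hubs of $W$. If the inequality failed for some $S$, the cells counted on its left side would form one more cluster, disjoint from $X$.
\end{proof}

\section{Lower Bound on Embedding Dimension}\label{sec:lower}

From now on, fix colors and signs for which Lemmas~\ref{lem:dag}, \ref{lem:signs} and~\ref{lem:colors} hold.

\begin{theorem}\label{thm:matrix}
The matrix $M$ satisfies $N^{4/7}/(4L^{48})\le\srank(M)\le2N^{4/7}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:matrix}]
Take the largest $g$ with $2N(L+2)\le n$, so that $N=\Theta(n/\log n)$. Pad the DAG of Lemma~\ref{lem:dag} with isolated nodes. Every embedding has dimension at least $\srank(M)-1=\Omega(n^{4/7}/\log^{49}n)$. The DAG has at most $2n$ edges, so $n=\lfloor k/2\rfloor$ gives the second statement.
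\end{proof}

The rest of the section proves Theorem~\ref{thm:matrix}. Set
\[
r=\lfloor g/L^{24}\rfloor,\qquad\kappa=\frac rg,\qquad T=rh=\kappa D,\qquad\tau=\frac TN=\frac rD=\frac\kappa h,\qquad\theta=\sqrt{\kappa/g}.
\]
Thus $\frac12L^{-24}\le\kappa\le L^{-24}$. Here $r$ will be the effective dimension of a panel, $T$ the total mass, and $\tau$ the mass of one row or column. Since $\kappa T\ge N^{4/7}/(4L^{48})$, the lower bound follows once we derive a contradiction from the assumption
\begin{equation}\label{eq:assume}
\srank(M)\le\kappa T .
\end{equation}

\subsection{Scaling and Clipping}

Given a real matrix $R$ of the same shape as $M$, define its \emph{clipping} $F$ panel by panel:
\[
F_p=R_p(I+R_p^\top R_p)^{-1/2},\qquad Q_p=F_p^\top F_p=I-(I+R_p^\top R_p)^{-1}.
\]
A singular value $s$ of $R_p$ becomes $s/\sqrt{1+s^2}$, so $\|F_p\|\le1$. The columns of $F$ lie in the column space of $R$, so $\rank F\le\rank R$. For each row $u$,
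\begin{equation}\label{eq:row}
\|F_p(u,\cdot)\|^2=R_p(u,\cdot)(I-Q_p)R_p(u,\cdot)^\top .
\end{equation}
The next lemma is where we use that every score, however small, has strictly the correct sign.

\begin{lemma}\label{lem:scale}
Under \eqref{eq:assume}, there is a matrix $R$ of rank at most $\kappa T$ with the signs of $M$ such that every row and column of its clipping $F$ has mass in $[\tau/2,2\tau]$.
\end{lemma}

\begin{proof}
Represent $M$ by vectors in dimension $\lfloor\kappa T\rfloor\ge r$. A small generic perturbation of the vectors keeps the signs and makes all $r\times r$ minors nonzero. Call the resulting matrix $R^0$. For $s,t\in\R^N$, let $R(u,v)=e^{s_u+t_v}R^0(u,v)$ and
\[
\Phi(s,t)=\sum_p\ln\det(I+R_p^\top R_p)-2\tau\sum_us_u-2\tau\sum_vt_v .
\]
By the Cauchy--Binet formula, $\det(I+R_p^\top R_p)$ is the sum of the squares of all minors of $R_p$. It is therefore at least the geometric mean of the squared $r\times r$ minors. Each row occurs in a fraction $r/N$ of these minors and each column of the panel in a fraction $r/D$, so
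\[
\ln\det(I+R_p^\top R_p)\ge\frac{2r}{N}\sum_us_u+\frac{2r}{D}\sum_{v\text{ in panel }p}t_v-C(R^0),
\]
where $C(R^0)$ does not depend on $s,t$. Since $hr/N=r/D=\tau$, summing over $p$ shows that $\Phi$ is bounded below.

A smooth function that is bounded below has points with arbitrarily small gradient: the gradient of $\Phi$ at a minimizer of $\Phi+\varepsilon\|(s,t)\|^2$ tends to zero with $\varepsilon$. Differentiating, and using \eqref{eq:row} and $\det(I+R_p^\top R_p)=\det(I+R_pR_p^\top)$, we find
\[
\frac{\partial\Phi}{\partial s_u}=2\|F(u,\cdot)\|^2-2\tau,\qquad
\frac{\partial\Phi}{\partial t_v}=2\|F(\cdot,v)\|^2-2\tau .
\]
Any point at which the gradient has norm at most $\tau$ gives the required $R$.
\end{proof}

Fix these matrices $R$ and $F$. Note that $T/2\le\|F\|_F^2\le2T$. We now isolate the hubs in which clipping shrinks some row by a large factor.

\begin{definition}
Let $\eta=1/(4C_0)$. A hub in panel $p$ is \emph{saturated} if some row $u$ through it has $\|F_p(u,\cdot)\|^2<\eta\|R_p(u,\cdot)\|^2$. Let $\mathrm{Sat}$ be the union of the saturated hubs.
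\end{definition}

\begin{lemma}\label{lem:sat}
There are $O(TL^3)$ saturated hubs.
\end{lemma}

\begin{proof}
Take any $s\le g$ saturated hubs in one panel $p$, with a witnessing row $u$ for each. Let $z_u$ be $R_p(u,\cdot)$ scaled to unit length, and let $Y$ be the $s\times D$ matrix with rows $z_uQ_p$. By \eqref{eq:row} and $0\preceq Q_p\preceq I$,
\[
\|z_u-z_uQ_p\|^2\le z_u(I-Q_p)z_u^\top<\eta\le\tfrac1{16}.
\]
Since $z_u$ has the signs of $M$, we get $\|Y^-\|_F^2\le\eta s$ and $\|Y\|_F^2\ge s/2$. Also, $Y(u,v)$ is the inner product of $z_uQ_p^{1/2}$ with column $v$ of $Q_p^{1/2}$. These vectors have squared norms at most $1$ and $Q_p(v,v)\le2\tau$.

For each $y\in[h]$, apply Lemma~\ref{lem:signs} to the $g$ columns $(p,j,y)$, $j\in[g]$. The entries of this submatrix have distinct labels, so $\Psi$ equals its mass. Summing over $y$ gives
\[
\frac s2\le C_0\bigl(\eta s+h\cdot2g\cdot2\tau L^3\bigr)=\frac s4+4C_0rL^3 .
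\]
Thus $s\le16C_0rL^3$. This is less than $g$, so it bounds the number of all saturated hubs in the panel. There are $h$ panels and $rh=T$.
\end{proof}

Let $Z$ be $R$ with the saturated hubs set to zero. Every nonzero entry of $Z$ has the correct sign. The next lemma shows that, up to an error controlled by $\mass_F(\mathrm{Sat})$, the matrix $Z$ is correlated with $F$ and has low rank.

\begin{lemma}\label{lem:YZ}
There is a matrix $Y$ of rank at most $5T$ that equals $Z$ outside $\mathrm{Sat}$ and satisfies $\|Y-Z\|_F^2\le2\mass_F(\mathrm{Sat})$. Moreover,
\[
\|Z\|_F^2=O(T),\qquad\|Y\|_{\rm tr}=O(T),\qquad\|Z\|_1=O(\sqrt N\,T),\qquad\langle F,Z\rangle\ge\frac T2-\mass_F(\mathrm{Sat}).
\]
\end{lemma}

\begin{proof}
Let $\Pi_p$ project onto the eigenvectors of $R_p^\top R_p$ with eigenvalue larger than $1$. Then $\Pi_p\preceq2Q_p$ and $I-\Pi_p\preceq2(I-Q_p)$. Define
\[
Y_p=R_p+(Z_p-R_p)\Pi_p .
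\]
Since $\rank\Pi_p\le2\tr Q_p\le4r$, we have $\rank Y\le\kappa T+4rh\le5T$. Outside $\mathrm{Sat}$ we have $Y=R=Z$. A row of $Y_p$ through a saturated hub equals $R_p(u,\cdot)(I-\Pi_p)$, and by \eqref{eq:row} its mass is at most $2\|F_p(u,\cdot)\|^2$. This proves the first statement.

The definition of saturation gives $\|Z\|_F^2\le\|F\|_F^2/\eta=O(T)$. Hence $\|Y\|_F^2=O(T)$ and $\|Y\|_{\rm tr}=O(T)$. If $M^\circ$ is $M$ with the saturated hubs set to zero, Lemma~\ref{lem:dag} gives
\[
\|Z\|_1=\langle M^\circ,Y\rangle\le\sqrt{2N}\,\|Y\|_{\rm tr}.
\]
Finally, $(I-Q_p)^{1/2}\succeq I-Q_p$ implies $\langle F_p(u,\cdot),R_p(u,\cdot)\rangle\ge\|F_p(u,\cdot)\|^2$. Sum this over the pairs $(u,p)$ that lie in unsaturated hubs.
\end{proof}

\subsection{Few Hubs Carry Little Mass}

We will pass to a $D\times D$ submatrix with one row for each $i$ and one column for each $(p,j)$. Panels, cells, hubs and labels keep their meaning, and a cell now has $g$ entries.

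\begin{definition}
Such a $D\times D$ matrix $A$ is \emph{regular} if $\rank A\le\kappa T$, every row and column has mass at most $4\kappa$, and $\|A_p\|\le2$ for every $p$. A cell has \emph{level} $\mu\in\{\theta^2,2\theta^2,4\theta^2,\dots\}$ if its mass lies in $(\mu,2\mu]$.
\end{definition}

In a regular matrix only levels $\mu<4\kappa=4g\theta^2$ occur, and there are at most $L$ of them. The next lemma says that the panels are nearly orthogonal on cells drawn from few hubs. A matrix of low rank cannot put much mass there.

\begin{lemma}\label{lem:design}
Let $A$ be regular, and let $\Omega$ be a set of cells of level $\mu$ that meets $w$ hubs. Then
\[
\mass_A(\Omega)=O\bigl(L\mu w+(L\kappa)^{1/4}T\bigr)=O\bigl(L\mu w+T/L^5\bigr).
\]
\end{lemma}

\begin{proof}
A panel has mass at most $4\kappa g$, so it contains at most $4\kappa g/\theta^2=4g^2$ cells of $\Omega$. Thus Lemma~\ref{lem:colors} applies to the set $W$ of hubs that meet $\Omega$, and yields a set $X$. The cells of $\Omega\cap X$ have total mass at most $4L\mu w$. Let $B$ equal $A$ on $\Omega\setminus X$ and be zero elsewhere. It remains to bound $\|B\|_F^2$.

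Put $\Gamma_p=B_pB_p^\top$ and $\Gamma=BB^\top=\sum_p\Gamma_p$. Since $B_p$ arises from $A_p$ by setting rows to zero, $\|\Gamma_p\|\le4$. Therefore $\sum_p\|\Gamma_p\|_F^2\le4\|A\|_F^2\le16T$.

Fix a row $i$ and let $S=\{p:(i,p)\in\Omega\setminus X\}$. Then $|S|\le4\kappa/\mu\le4g$. The sum $\Gamma(i,i')=\sum_p\Gamma_p(i,i')$ has at most $\deg_S(i')$ nonzero terms, each of absolute value at most $2\mu$. If $\deg_S(i')<L$, the Cauchy--Schwarz inequality gives $\Gamma(i,i')^2\le L\sum_p\Gamma_p(i,i')^2$. For the other rows $i'$, Lemma~\ref{lem:colors} gives
\[
\sum_{i':\ \deg_S(i')\ge L}|\Gamma(i,i')|\le2\mu L|S|\le8L\kappa .
\]
Summing over $i$,
\[
\|\Gamma\|_F^2\le16LT+D(8L\kappa)^2=O(LT).
\]
Let $P$ project onto the column space of $A$, so that $\|P\|_F\le\sqrt{\kappa T}$. Then
\[
\|B\|_F^2=\langle A,B\rangle=\langle A,PB\rangle\le\|A\|_F\,\langle P,\Gamma\rangle^{1/2}
\le2\sqrt T\,\bigl(\sqrt{\kappa T}\,\|\Gamma\|_F\bigr)^{1/2}=O\bigl((L\kappa)^{1/4}T\bigr).\qedhere
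\]
\end{proof}

\subsection{Completing the Proof}

We estimate the correlation between $F$ and $Z$ on a random $D\times D$ submatrix in two ways. The first shows that it is at least about $T/2$, and the second that it is $o(T)$.

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Assume \eqref{eq:assume}, and take $F$, $Z$ and $Y$ as in Lemma~\ref{lem:YZ}.

\paragraph{Trimming.}
Both $F$ and $Y$ have trace norm $O(T)$. By the singular value decomposition, each can be written as $(\langle\phi_u,\psi_v\rangle)_{u,v}$ with $\sum_u\|\phi_u\|^2=\sum_v\|\psi_v\|^2=O(T)$. Discard a row or column if its vector has squared norm larger than $\kappa^{-1/4}\tau$ in either factorization. Let $F',Y',Z'$ be $F,Y,Z$ with the discarded rows and columns set to zero. Only $O(\kappa^{1/4}N)$ rows and columns are discarded, and each has mass at most $2\tau$ in $F$. Hence
\begin{equation}\label{eq:trim}
\|F-F'\|_F^2=O(\kappa^{1/4}T)=O(T/L^6).
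\end{equation}

\paragraph{Sampling.}
Independently and uniformly, choose one row $(i,x_i)$ for each $i$ and one column $(p,j,y_{p,j})$ for each $(p,j)$. Let $\widehat F,\widehat Y,\widehat Z$ be the resulting submatrices of $F',Y',Z'$, multiplied by $h$. Each entry is chosen with probability $h^{-2}$, so masses of fixed sets and inner products of matrices are preserved in expectation. By Lemma~\ref{lem:YZ},
\begin{equation}\label{eq:Z}
\E\|\widehat Z\|_F^2=O(T),\qquad\E\|\widehat Z\|_1\le\|Z\|_1/h=O(\sqrt g\,T).
\end{equation}
The matrices $\widehat F$ and $\widehat Y$ have factorizations as in Lemma~\ref{lem:signs} with $\gamma=h\kappa^{-1/4}\tau=\kappa^{3/4}$. Also $|\widehat Z|\le|\widehat Y|$ entrywise. So all entries of the three matrices are at most $\kappa^{3/4}$ in absolute value.

We claim that $\widehat F$ is regular with probability at least $1-N^{-10}$. The rank condition always holds. For the others, we apply Lemma~\ref{lem:chernoff} in two stages.

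First choose the columns, and let $F''$ be the resulting $N\times D$ submatrix of $F'$, multiplied by $\sqrt h$. Its columns have mass at most $2\kappa$. The mass of a row is a sum of independent terms of size at most $\kappa^{1/2}\tau$, with mean at most $2\tau$. The matrix $F''_p(F''_p)^\top$ is a sum of independent rank-one terms of norm at most $2\kappa$, and its mean $F'_p(F'_p)^\top$ has norm at most $1$. So, except with probability $N^2\exp(-\Omega(\kappa^{-1/2}))$, all rows of $F''$ have mass at most $4\tau$ and $\|F''_p\|^2\le2$ for all $p$.

Condition on such a choice and choose the rows. Each row of $\widehat F$ has mass at most $4h\tau=4\kappa$. The mass of a column is a sum of independent terms of size at most $\kappa^{3/2}$, with mean at most $2\kappa$. The matrix $\widehat F_p^\top\widehat F_p$ is a sum of independent rank-one terms of norm at most $4\kappa$, and its mean has norm at most $2$. So, with the same bound on the failure probability, all columns have mass at most $4\kappa$ and $\|\widehat F_p\|^2\le4$ for all $p$. Since $\kappa^{-1/2}\ge L^{12}$, the claim follows.

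Both $\|\widehat F\|_F^2$ and $|\langle\widehat F,\widehat Z\rangle|$ are always at most $D^2$. Samples that are not regular therefore contribute $o(1)$ to the expectations below.

\paragraph{The correlation is large.}
Suppose that $\widehat F$ is regular. By Lemmas~\ref{lem:dag} and~\ref{lem:sat}, the saturated hubs contain $O(gTL^3)$ cells. Those of mass at most $\theta^2$ have total mass $O(\kappa L^3T)$. To the others we apply Lemma~\ref{lem:design}, one level at a time, with $w=O(TL^3)$. The levels sum to $O(\kappa)$, so
\[
\mass_{\widehat F}(\mathrm{Sat})=O\bigl(\kappa L^4T+T/L^4\bigr)=O(T/L^4).
\]
Taking expectations and using \eqref{eq:trim}, we obtain $\mass_F(\mathrm{Sat})=O(T/L^4)$. Lemma~\ref{lem:YZ} now gives
\begin{equation}\label{eq:wrong}
\E\|\widehat Y^-\|_F^2\le\E\|\widehat Y-\widehat Z\|_F^2\le\|Y-Z\|_F^2=O(T/L^4),
\end{equation}
as well as
\begin{equation}\label{eq:large}
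\E\langle\widehat F,\widehat Z\rangle=\langle F',Z\rangle\ge\langle F,Z\rangle-\|F-F'\|_F\|Z\|_F\ge T/2-o(T).
\end{equation}

\paragraph{The correlation is small.}
For regular $\widehat F$, divide the cells into three classes according to their mass in $\widehat F$. We bound the expected contribution of each class to $\langle\widehat F,\widehat Z\rangle$.

\begin{itemize}
\item \textbf{Case 1: cells of mass at most $\theta^2$.} All entries of $\widehat F$ in these cells have absolute value at most $\theta$. By \eqref{eq:Z}, the expected contribution is at most $\theta\,\E\|\widehat Z\|_1=O(\sqrt\kappa\,T)$.

\item \textbf{Case 2: cells of some level $\mu$ whose hub has more than $L^2$ cells of that level.} Let $\Omega_\mu$ be the set of these cells, and let $w_\mu$ be the number of hubs that it meets. Then $\mu w_\mu\le\mass_{\widehat F}(\Omega_\mu)/L^2$, so $\sum_\mu\mu w_\mu\le4T/L^2$. By Lemma~\ref{lem:design}, the class has mass $O(T/L)$ in $\widehat F$. By the Cauchy--Schwarz inequality and \eqref{eq:Z}, its expected contribution is $O(T/\sqrt L)$.

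\item \textbf{Case 3: all other cells.} Each hub has at most $L^3$ of these cells, so each label occurs on at most $L^3$ of their entries. By Lemma~\ref{lem:signs}, their mass in $\widehat Z$ is at most
\[
L^3\,\Psi(\widehat Y)\le C_0L^3\bigl(\|\widehat Y^-\|_F^2+2D\kappa^{3/2}L^3\bigr).
\]
By \eqref{eq:wrong}, the right side has expectation $O(T/L+\sqrt\kappa\,L^6T)=O(T/L)$. Since $\|\widehat F\|_F^2\le4T$, the expected contribution is again $O(T/\sqrt L)$.
\end{itemize}

Thus $\E\langle\widehat F,\widehat Z\rangle\le O(T/\sqrt L)$, which contradicts \eqref{eq:large} for large $g$. So \eqref{eq:assume} is false, and the lower bound is proved.

\paragraph{Upper bound.}
For $u=(i,x)$ and $v=(p,j,y)$, write \eqref{eq:M} as $M(u,v)=\alpha_u(p)\,\alpha'_v(i)$, where $\alpha_u(p)=H_h(x,p)$ and $\alpha'_v(i)$ is the product of the other three factors. Extend $\alpha_u$ and $\alpha'_v$ by zero to all integers. For $t\in[D+h]$, put
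\[
a_u[t]=\alpha_u(t-i)\,\lambda^{2ti},\qquad b_v[t]=\alpha'_v(t-p)\,\lambda^{2tp-t^2}.
\]
The exponent $2t(i+p)-t^2$ in the product has its unique maximum at $t=i+p$, where the coefficient is $M(u,v)$. For large $\lambda$ this term determines the sign of $\langle a_u,b_v\rangle$. Hence $\srank(M)\le D+h\le2N^{4/7}$.
\end{proof}

\appendix

\section{Other Related Works}\label{app}

\paragraph{Lower bounds on sign rank.}
\citet{hhptz} compare the classical lower bound methods and relate their limitations to large monochromatic rectangles. \citet{fhv} develop a topological method, and \citet{bj} apply Forster's average-margin method to intersections of halfspaces and survey the available techniques. To our knowledge, none of these works gives a bound of the form $k^{1/2+\Omega(1)}$ for reachability with $k$ edges. The quantities $Q_p(v,v)$ that Lemma~\ref{lem:scale} balances are known in numerical linear algebra as ridge leverage scores \citep{am}.

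\paragraph{Retrieval and reachability.}
\citet{weller} use sign rank to bound the dimension of dense retrieval. \citet{bangachev} study the margin attainable in low dimension, and \citet{agarwal} separate single-vector from multi-vector models. Butterfly networks appear as hard instances for reachability data structures in the work of \citet{patrascu}. His lower bound concerns the number of memory probes and does not constrain the dimension of real embeddings.

\end{document}
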